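# The Sharp Width Threshold for Efficient In-Context Learning of Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that forecasts an autoregressive process in context must estimate the process from the prompt. Tseran and Imaizumi (2026) studied this problem for scalar AR(1) prompts, using one fixed linear attention head followed by an MLP whose outer layer is trained by gradient descent. We determine the risk of their model in every dimension $d$. For prompt length $N$ and MLP width $M$, the excess risk is of order $N^{-1}+M^{-1-3/m+o(1)}$, where $m=d(d+1)$. Above the width threshold $N^{m/(m+3)}$, gradient descent attains excess risk $(d^2+o(1))/N$, and no predictor has a smaller leading constant. Below it, no outer weights attain the rate $1/N$. In the scalar case the threshold is $N^{2/5}$, whereas the earlier bound requires width at least $N^{2.79}$. We also give a scalar attention head for which training converges, as the width grows, to the exact Bayes risk at every prompt length.

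## 1 Introduction

In-context learning (ICL) is the ability of a trained model to solve a task that is specified only by its input (Garg et al., 2022). We study prompts $(x_1,\dots,x_N)$ generated by $x_{i+1}=Ax_i+\xi_{i+1}$, with a new coefficient $A$ for each prompt. The covariance of the data then varies between prompts, so a learner has to estimate and invert it in context.

Tseran and Imaizumi (2026) let a linear attention head collect the sample second moments and let an MLP with Gaussian inner weights approximate the ordinary least squares (OLS) forecast. For $d=1$, their Theorem 4.1 bounds the mean squared prediction error by

$$
\Big(\big(1+\tfrac{12}{N-6}\big)^{1/2}+C2^{-(p+2)}+2\varepsilon\Big)^2
\quad\text{if}\quad M\gtrsim \tbinom{4+p}{p}^{1/2}\,3^{p/2}\varepsilon^{-2}. \tag{1}
$$

Their statement assumes a bounded attention output and holds with probability at least $1-C_1-C_2/(N-1)$. For (1) to be $1+O(1/N)$, both $\varepsilon$ and $2^{-p}$ must be $O(1/N)$. This requires $M\gtrsim N^{2+(\log_23)/2}\ge N^{2.79}$. The correct constant, the necessary width and the case $d\ge2$ were left open.

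**Contributions** We keep their embedding, architecture, Gaussian inner weights and training rule.

- We prove a finite-step risk bound in every dimension, with the optimal leading term $d^2/N$. It needs no boundedness assumption and excludes no prompts (Theorem 4.1(i) and (ii)).
- We prove a lower bound with the same exponent of $M$, for unrestricted outer weights (Theorem 4.1(iii)). The resulting width threshold is $N^{2/5}$ for $d=1$, $N^{2/3}$ for $d=2$, and sublinear for every $d$.
- For $d=1$, we modify the fixed head so that the limit of training is exactly Bayes optimal at each finite $N$ (Proposition 4.4).

## 2 Related work

**ICL of AR processes** The closest work is Tseran and Imaizumi (2026). The model is theirs, and the only result we take from them is the identity (2) below. Sander et al. (2024) and Zheng et al. (2024) treat noiseless processes. For noisy systems, Cole et al. (2025) construct linear transformers of depth $O(\log N)$ with error $O(\log N/N)$ uniformly over tasks, and show that a class of single-layer linear models has nonvanishing error. Our risk is averaged over tasks. In return, we need only one attention layer, cover training and obtain the exact constant.

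**Optimal forecasting** The term $d^2/N$ in the prediction error of least squares is classical (Fuller and Hasza, 1981; Lewis and Reinsel, 1985). We prove the version that we need. The matching statistical lower bound adapts the van Trees argument (Gill and Levit, 1995).

**Width of random feature models** Bach (2017b) relates the number of random features to leverage scores. For smooth targets in dimension $k$, random ReLU features give squared error $M^{-1-3/k}$ up to logarithms (Liu et al., 2025; He et al., 2026). In our problem the ambient dimension is $k=3m/2-1$. Our approximation exponent agrees with theirs for $d=1$ and is better for $d\ge2$.

Mao and Xu (2025) and Liu et al. (2026) prove lower bounds of order $M^{-1}\underline h^{3}$ on spheres and Euclidean domains, where $\underline h$ is the minimal separation of the neurons. For independent neurons in the plane, $\underline h$ is of order $1/M$, which gives only $M^{-4}$. We obtain $M^{-5/2-\varepsilon}$ there, and we also treat the curved data sets that arise for $d\ge2$.

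## 3 Preliminaries

**Notation** We write $|\cdot|$ for Euclidean and Frobenius norms. An unmarked $\|\cdot\|$ is the $L^2$ norm on the domain of the function concerned; for functions of the prompt, it refers to the law of the prompt. Put

$$n=N-1,\qquad m=d(d+1),\qquad D=3m/2,\qquad k=D-1 .$$

Constants $c,C>0$ depend only on $d$, the task distribution and the activation, unless indicated otherwise. The symbol $\Lambda$ denotes a quantity at most $C(\log M)^C$. All three may change from line to line.

### 3.1 Autoregressive process

Call a matrix stable if its spectral radius is below one. For stable $A\in\mathbb R^{d\times d}$, let $\Sigma=\Sigma(A)=\sum_{j\ge0}A^j(A^j)^\top$. We consider the stationary process

$$x_1\sim\mathcal N(0,\Sigma),\qquad x_{i+1}=Ax_i+\xi_{i+1},\qquad \xi_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).$$

**Assumption 3.1 (Task distribution).** There is a bounded open set $\Omega\ni0$ whose closure consists of stable matrices. The density $\pi$ of $A$ is bounded, continuous and positive on $\Omega$, and vanishes outside $\Omega$.

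For $d=1$, this includes the law $\mathcal U(-1+\nu,1-\nu)$ used in (1). For general $d$, it includes Gaussian matrices conditioned on spectral radius below $1-\nu$ and norm below $1/\nu$.

### 3.2 In-context risk

For a measurable function $f$ of the prompt,

$$\mathbb E|x_{N+1}-f|^2=d+\mathcal E(f),\qquad \mathcal E(f):=\mathbb E|f-Ax_N|^2 .$$

Let $\mathcal E_N^*=\inf_f\mathcal E(f)$. The infimum is attained by the Bayes predictor $f_{\rm B}=\mathbb E[A\mid x_{1:N}]x_N$.

### 3.3 Model design

Let $X=(x_1,\dots,x_n)$ and $X'=(x_2,\dots,x_N)$. The embedding and the attention head are

$$
E_N=\begin{pmatrix}X&I_d\\X'&0\\0&\operatorname{diag}(x_N)\\0&I_d\end{pmatrix},\qquad
f_{\rm att}=W_O^\top W_VE_NE_N^\top W_K^\top W_QE_N^{\rm last},
$$

where $E_N^{\rm last}$ consists of the last $d$ columns. Tseran and Imaizumi (2026, Lemmas 4.6 and H.3) give fixed weights for which the four blocks of the output are

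$$
f_{\rm att}=(V_N,\;C_N,\;\operatorname{diag}(x_N),\;0),\qquad V_N=XX^\top/n,\quad C_N=X'X^\top/n. \tag{2}
$$

The prediction is

$$f_\gamma=\frac1M\sum_{i=1}^M\gamma_i\,\sigma(\beta_i\cdot\operatorname{vec}f_{\rm att}),\qquad \gamma_i\in\mathbb R^d .$$

The activation is nonlinear and positively homogeneous, that is, $\sigma(t)=\mu_0t+\mu_1|t|$ with $\mu_1\ne0$. This covers ReLU and leaky ReLU.

We identify (2) with $u_N=(V_N,C_N,x_N)$. The space of triples $u=(u^V,u^C,u^x)$ with symmetric $u^V$ is $\mathbb R^D$. Let $\mathbb S$ be its unit sphere, with uniform probability measure $\tau$.

### 3.4 Training setup

The $\beta_i$ are independent standard Gaussian vectors in $\mathbb R^{4d^2}$. Under (2), only their projections $\beta_i'$ to $\mathbb R^D$ matter, and $b_i=\beta_i'/|\beta_i'|$ has law $\tau$. We start from $\gamma^0=0$ and run

$$\gamma^{t+1}=\gamma^t-\lambda\nabla\mathcal L(\gamma^t),\qquad \mathcal L(\gamma)=\tfrac12\mathbb E|x_{N+1}-f_\gamma|^2 .$$

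A deterministic step size requires control of the initialization. We use the event $\mathcal G=\{\sum_i|\beta_i|^2\le8d^2M\}$. By the chi-squared Chernoff bound, it has probability at least $1-e^{-M/2}$.

### 3.5 Challenges of the problem

The attention output is unbounded and concentrates near the $m$-dimensional surface

$$U(A,x)=(\Sigma(A),\,A\Sigma(A),\,x).$$

The dimension of this surface governs the width, while the fluctuations of size $N^{-1/2}$ around it govern the statistical constant. The upper bound has to track both. The lower bound concerns one fixed smooth target, and it has to allow for large outer weights that exploit cancellation between nearby neurons.

## 4 Convergence to the optimal predictor

**Theorem 4.1 (Risk of the trained transformer).** *In the setup of Section 3, there are constants $c_0,c,C,N_0$ with the following properties.*

*(i) For all $N\ge2$, $M\ge3$, $0<\lambda\le c_0M$ and $t\ge1$,*

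$$
\Big(\mathbb E_\beta\big[\mathcal E(f_{\gamma^t})\mathbf 1_{\mathcal G}\big]\Big)^{1/2}
\le\frac d{\sqrt N}+\frac{C\sqrt{\log N}}N
+C(\log M)^C\left(M^{-\frac12-\frac3{2m}}+\frac1{\sqrt{MN}}+\sqrt{\frac M{\lambda t}}\right).
$$

*(ii) $N\mathcal E_N^*\to d^2$ as $N\to\infty$.*

*(iii) For all $N\ge N_0$ and $M\ge1$,*

$$
\mathbb E_\beta\inf_\gamma\mathcal E(f_\gamma)\ge
\begin{cases}c\,M^{-1-3/m},&d\ge2,\\ c_\varepsilon M^{-5/2-\varepsilon},&d=1,\end{cases}
$$

*where $\varepsilon>0$ is arbitrary and $c_\varepsilon>0$ also depends on $\varepsilon$.*

**Corollary 4.2 (Width threshold).** *Let $M=\lceil N^\vartheta\rceil$ and $N\to\infty$. If $\vartheta>m/(m+3)$, $\lambda=c_0M$ and $t\ge N^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then*

$$N\,\mathbb E_\beta[\mathcal E(f_{\gamma^t})\mathbf 1_{\mathcal G}]\to d^2 .$$

*If $0\le\vartheta<m/(m+3)$, then $N\,\mathbb E_\beta\inf_\gamma\mathcal E(f_\gamma)\to\infty$.*

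*Remark 4.3 (Interpretation of Theorem 4.1).* For $d=1$, the constant $12$ in (1) becomes $1$, and the width exponent $2.79$ becomes $2/5$. Neither can be lowered for this model. The theorem also identifies the learned function, because $\mathcal E(f)=\mathcal E_N^*+\|f-f_{\rm B}\|^2$. Above the threshold and on $\mathcal G$, the network is within $o(N^{-1/2})$ in root mean square of both the Bayes predictor and the truncated OLS forecast of Lemma 4.5.

A small change of the head makes optimality exact.

**Proposition 4.4 (Exact Bayes optimality).** *Let $d=1$. There are fixed attention weights for which Theorem 4.1(i) holds with the additional term $C(\log M)^C/N$, and for which, at every $N\ge2$,*

$$\lim_{M\to\infty}\lim_{t\to\infty}\mathbb E_\beta[\mathcal E(f_{\gamma^t})\mathbf 1_{\mathcal G}]=\mathcal E_N^* .$$

**Proof outline** The proof of Theorem 4.1 has three steps, which are combined in Appendix A.

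1. We represent an efficient forecast by an infinitely wide network (Lemma 4.5).
2. We discretize this network at a rate that depends on $m$ (Lemmas 4.6 and 4.7).
3. We show that no faster rate is possible (Lemmas 4.8 to 4.10).

### Step 1. An infinitely wide network attains the optimal constant

Write $\sigma_b(u)=\sigma(b\cdot u)$, and let $Tg=\int g(b)\sigma_b\,d\tau(b)$ for $g\in L^2(\tau)$. We regard functions of $u$ as functions of the prompt by evaluating them at $u_N$. The OLS estimator is $\hat A=C_NV_N^{-1}$. The next lemma is proved in Appendix B.

**Lemma 4.5 (Optimal constant).** *For $N\ge2$ and $M\ge3$, there is $F_*=Tg_*$ with $\|g_*\|\le\Lambda$ that equals $\hat Ax_N$ times a cutoff and satisfies*

$$\mathcal E(F_*)^{1/2}\le d/\sqrt N+C\sqrt{\log N}/N+CM^{-2}.$$

*Moreover, $\liminf_NN\mathcal E_N^*\ge d^2$.*

### Step 2. Approximation at finite width

We first bound the cost of replacing one neuron by an infinitely wide network. This bound then lets successive groups of neurons correct the errors of earlier groups. The proofs are in Appendix C.

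**Lemma 4.6 (Smoothing a neuron).** *For $1/M\le h\le1$ and $b\in\mathbb S$, there is $g_b\in L^2(\tau)$, measurable in $b$, with*

$$\|g_b\|^2\le\Lambda h^{-m},\qquad \|\sigma_b-Tg_b\|^2\le\Lambda(h^3+1/N).$$

**Lemma 4.7 (Finite-width approximation).** *There are outer weights $\bar\gamma=\bar\gamma(\beta)$ with*

$$\mathbb E_\beta\|f_{\bar\gamma}-F_*\|^2\le\Lambda\big(M^{-1-3/m}+(MN)^{-1}\big),\qquad \mathbb E_\beta|\bar\gamma|^2\le\Lambda M .$$

### Step 3. Lower bound on the width

Write $z=(A,x)\in\mathbb R^m$ and $\Phi(z)=(Ax)_1$. Fix $r=D+2$ and a small cube $Q=[-r_0,r_0]^m$. Let $\mathcal U$ be the set of maps $\tilde U$ within distance $\varepsilon_1$ of $U$ in $C^r(2Q)$. For $\tilde U\in\mathcal U$, put

$$\tilde\sigma_b=\sigma_b\circ\tilde U,\qquad 
\mathcal D_M(\tilde U)=\mathbb E_\beta\operatorname{dist}^2_{L^2(Q)}\big(\Phi,\operatorname{span}\{\tilde\sigma_{b_1},\dots,\tilde\sigma_{b_M}\}\big).$$

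Given a ball $Q_0\subset Q$ centered at zero, call $b$ *active* if $b\cdot\tilde U$ vanishes somewhere in $Q_0$. The constants $r_0,\varepsilon_1$ and the ball $Q_0$ are chosen in Appendix D, which contains the proofs.

**Lemma 4.8 (Reduction to a surface).** *For every $\varepsilon_1>0$ there is $N_0$ such that, for all $N\ge N_0$ and all $M$,*

$$\mathbb E_\beta\inf_\gamma\mathcal E(f_\gamma)\ge c\inf_{\tilde U\in\mathcal U}\mathcal D_M(\tilde U).$$

**Lemma 4.9 (A random neuron is far from a given subspace).** *For suitable $Q_0$ and $\varepsilon_1$, every $\tilde U\in\mathcal U$, every $j\ge1$, every subspace $\mathcal V\subset L^2(Q)$ of dimension at most $j$, and every $\delta>0$,*

$$\tau\{b\text{ active}:\operatorname{dist}(\tilde\sigma_b,\mathcal V)\le\delta\}\le Cj\,\delta^{2m/3}.$$

**Lemma 4.10 (Approximation lower bound).** *For sufficiently small $\varepsilon_1$, uniformly over $\mathcal U$, we have $\mathcal D_M\ge cM^{-1-3/m}$ if $d\ge2$, and $\mathcal D_M\ge c_\varepsilon M^{-5/2-\varepsilon}$ if $d=1$.*

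## 5 Discussion

One linear attention head and a sublinear number of random neurons suffice for efficient forecasting in every fixed dimension. The critical width is set by the $d^2+d$ degrees of freedom of the pair $(A,x_N)$.

### 5.1 Limitations

As in the earlier work, the attention weights are fixed and training uses the population loss. Our constants depend on $d$ and on the stability margin. The width lower bound concerns the head (2) with Gaussian inner weights. The upper and lower bounds differ by logarithms for $d\ge2$ and by an arbitrarily small power for $d=1$, so they do not settle the behavior at the critical exponent itself.

### 5.2 Future work

It would be useful to know how far training the inner weights or the head lowers the threshold, and how many training prompts are needed to retain the constant $d^2$.

## References

Bach, F. (2017a). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18(19):1–53.

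Bach, F. (2017b). On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18(21):1–38.

Cole, F., Zhao, Y., Lu, Y., and Zhang, T. (2025). In-context learning of linear dynamical systems with transformers: Approximation bounds and depth-separation. *NeurIPS*. arXiv:2502.08136.

Fuller, W. A. and Hasza, D. P. (1981). Properties of predictors for autoregressive time series. *Journal of the American Statistical Association*, 76:155–161.

Garg, S., Tsipras, D., Liang, P., and Valiant, G. (2022). What can transformers learn in-context? A case study of simple function classes. *NeurIPS*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

He, X., Lao, H., Lu, X., and Zhang, S. (2026). Phase transition from random features to fully trainable networks. arXiv:2610.31663.

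Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4:251–257.

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 49:385–403.

Lewis, R. and Reinsel, G. C. (1985). Prediction of multivariate time series by autoregressive model fitting. *Journal of Multivariate Analysis*, 16:393–411.

Liu, X., Mao, T., and Xu, J. (2025). Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.

Liu, Y., Mao, T., and Xu, J. (2026). Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952.

Mao, T. and Xu, J. (2025). Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060.

Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 218:600–633.

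Sander, M. E., Giryes, R., Suzuki, T., Blondel, M., and Peyré, G. (2024). How do transformers perform in-context autoregressive learning? *ICML*.

Tseran, H. and Imaizumi, M. (2026). Optimal in-context learning of autoregressive processes under heterogeneous second-order moments of the prompts. *NeurIPS*.

Zheng, C., Huang, W., Wang, R., Wu, G., Zhu, J., and Li, C. (2024). On mesa-optimization in autoregressively trained transformers: Emergence and capability. *NeurIPS*.

# Appendix

- Appendix A: Proof of the main statement.
- Appendix B: Proof of the optimal constant.
- Appendix C: Proofs related to approximation at finite width.
- Appendix D: Proofs related to the lower bound on the width.
- Appendix E: Proof of exact Bayes optimality.

## A Proof of the main statement

*Proof of Theorem 4.1.* The loss is a convex quadratic. Since $\mathbb E|u_N|^2\le C$, its Hessian has norm at most

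$$M^{-2}\sum_i\mathbb E\,\sigma(\beta_i'\cdot u_N)^2\le C/M\qquad\text{on }\mathcal G .$$

Take $c_0=1/C$. For $\lambda\le c_0M$, the standard bound for gradient descent on a smooth convex function gives, on $\mathcal G$ and for every $\bar\gamma$,

$$\mathcal E(f_{\gamma^t})\le\mathcal E(f_{\bar\gamma})+|\bar\gamma|^2/(\lambda t). \tag{3}$$

Choose $\bar\gamma$ from Lemma 4.7. We have $\mathcal E(f_{\bar\gamma})^{1/2}\le\mathcal E(F_*)^{1/2}+\|f_{\bar\gamma}-F_*\|$. Lemma 4.5 and Minkowski's inequality now give (i). Lemma 4.5 with $M=N$ gives (ii). Lemmas 4.8 and 4.10 give (iii). □

Corollary 4.2 follows by substitution, together with $\mathbb E_\beta[\mathcal E(f_{\gamma^t})\mathbf 1_{\mathcal G}]\ge\mathcal E_N^*\,\mathbb P(\mathcal G)$.

## B Proof of the optimal constant

### B.1 Moments

Let $Z=\sum_{i=1}^n\xi_{i+1}x_i^\top$.

**Lemma B.1.** *Conditionally on $A$, uniformly in $A\in\Omega$, and for every $q\ge2$,*

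$$\|V_N-\Sigma\|_{L^q}+\|C_N-A\Sigma\|_{L^q}+\|Z/n\|_{L^q}\le C_qN^{-1/2}, \tag{4}$$

$$\|Z\Sigma^{-1}x_N\|_{L^2}\le d\sqrt n+C\sqrt{\log N}. \tag{5}$$

*Proof.* By compactness, $|A^j|\le C\varrho^j$ on $\overline\Omega$ for some $\varrho<1$, and $I\preceq\Sigma\preceq CI$. The entries in (4) are centered quadratic polynomials in Gaussian variables. Their variances are $O(1/N)$, by Isserlis' formula and geometric decay of the autocovariances. Gaussian hypercontractivity gives (4).

For (5) we separate the most recent innovations, as in Tseran and Imaizumi (2026, Lemma F.5). Choose $l=O(\log N)$ with $\varrho^l\le1/N$. We may assume $l<n$, since otherwise $N$ is bounded. Let $Z'$ consist of the terms of $Z$ with $i\le n-l$, and write $x_N=A^lx_{N-l}+x'$. Then $x'$ is independent of $Z'$ and has covariance at most $\Sigma$. Since $\mathbb E Z'^\top Z'=d(n-l)\Sigma$,

$$\mathbb E|Z'\Sigma^{-1}x'|^2=d(n-l)\,\mathbb E\,x'^\top\Sigma^{-1}x'\le d^2n .$$

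By Hölder's inequality, the remaining terms $(Z-Z')\Sigma^{-1}x_N$ and $Z'\Sigma^{-1}A^lx_{N-l}$ have $L^2$ norms $O(\sqrt l)$ and $O(1)$. □

### B.2 Integral representations

Put $s=(k+3)/2$. On spherical harmonics of degree $j$, the operator $T$ acts by a scalar. This scalar is zero for odd $j\ge3$, and its modulus is comparable to $(1+j)^{-s}$ for even $j$ (Bach, 2017a, Appendix D). That computation is for ReLU. Our $\sigma$ is a nonzero multiple of ReLU plus a linear function, and the linear function affects only $j=1$. Consequently:

**(T)** The map $T:L^2(\tau)\to H^s(\mathbb S)$ is bounded, and it is an isomorphism between the subspaces of even functions.

We use coordinates adapted to the surface $U$. Let $\ell(u)=\operatorname{tr}(u^V)/d$ and $W(a)=d\,\Sigma(a)/\operatorname{tr}\Sigma(a)$. On the open cone where $u^V\succ0$ and $u^C(u^V)^{-1}$ is stable, define

$$a=u^C(u^V)^{-1},\qquad p=u^x/\ell,\qquad w=u^V/\ell-W(a).$$

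The pair $(a,p)$ lies in $\mathbb R^m$. The matrix $w$ is symmetric and traceless, so it lies in a space of dimension $k-m$, which is zero for $d=1$. These are smooth coordinates, with inverse

$$u=\ell\,Y(a,p,w),\qquad Y(a,p,w)=\big(W(a)+w,\;a(W(a)+w),\;p\big).$$

The point $U(A,x)$ has $a=A$ and $w=0$.

Fix a compact set $\mathcal K$ of stable matrices whose interior contains $\overline\Omega$. Fix a smooth cutoff $\chi$, supported in that interior and equal to one near $\overline\Omega$. Choose $h_0\in(0,1)$ so that $\mathcal K$ contains the $h_0$-neighborhood of $\operatorname{supp}\chi$, and so that $W(a)+w\succ0$ for $a\in\mathcal K$ and $|w|\le2h_0$. Let $\omega$ be a smooth cutoff, equal to one on the unit ball and supported in the ball of radius two. Both cutoffs take values in $[0,1]$. Put $R=\log M$.

Let $G(a,p,w)$ be smooth and supported in $\mathcal K\times\{|p|\le3R\}\times\{|w|\le2h_0\}$. Define $G^\sharp(u)=\ell\,G(a,p,w)$ on the cone, extend it evenly to the opposite cone, and set it to zero elsewhere. On $\mathbb S$, its support satisfies $|\ell|\ge c/R$. The coordinate changes and their derivatives of any fixed order are therefore bounded by $\Lambda$ there. The chain rule gives

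$$\operatorname{Lip}(G^\sharp)\le\Lambda\|G\|_{C^1}. \tag{6}$$

The chain rule, Sobolev interpolation and (T) give

$$\|G\|_{H^j}\le Bh^{-j}\ \text{ for }j=\lfloor s\rfloor,\lceil s\rceil
\quad\Longrightarrow\quad G^\sharp=Tg,\quad\|g\|\le\Lambda Bh^{-s}, \tag{7}$$

where $g$ depends linearly and continuously on $G$.

### B.3 Proof of Lemma 4.5

**Part I. The truncated forecast.** Take

$$G_*=\chi(a)\,\omega(p/R)\,\omega(w/h_0)\,ap,\qquad F_*=G_*^\sharp .$$

By (7) with $h=1$, applied to each output coordinate, $F_*=Tg_*$ with $\|g_*\|\le\Lambda$. The value $F_*(u_N)$ is $\hat Ax_N$ times the cutoffs, so $|F_*(u_N)|\le C|x_N|$.

Let $\mathcal A=\{|V_N-\Sigma|+|C_N-A\Sigma|\le c\}$ with $c$ small. On $\mathcal A$ we have $V_N\succeq I/2$. If also $|x_N|\le R/2$, then all the cutoffs equal one, and

$$F_*-Ax_N=n^{-1}Z\Sigma^{-1}x_N+n^{-1}Z(V_N^{-1}-\Sigma^{-1})x_N .$$

By (5), the first term has norm at most $d/\sqrt N+C\sqrt{\log N}/N$. On $\mathcal A$ we have $|V_N^{-1}-\Sigma^{-1}|\le C|V_N-\Sigma|$, so the second term contributes $O(1/N)$ by (4).

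Finally, $\mathbb P(\mathcal A^c)\le CN^{-4}$ by (4), and

$$\mathbb P(|x_N|>R/2)\le Ce^{-cR^2}\le CM^{-20}. \tag{8}$$

By Hölder's inequality, these two events contribute at most $C/N+CM^{-2}$ to $\mathcal E(F_*)^{1/2}$.

**Part II. The statistical lower bound.** Let $\mathcal E(f)<\infty$. Choose $\pi_0=\zeta^2\le\pi$ with $\zeta\in C_c^\infty(\Omega)$, and put $P=\int\pi_0$. The density $p_A$ of the prompt satisfies $\nabla_A\log p_A=Z+O(1+|x_1|^2)$.

For a fixed prompt, consider the vector fields $B_j(A)=e_jx_N^\top\Sigma(A)^{-1}$ on $\mathbb R^{d\times d}$. Integration by parts gives

$$\int(f-Ax_N)_j\operatorname{div}_A(\pi_0p_AB_j)\,dA=\int x_N^\top\Sigma^{-1}x_N\,\pi_0p_A\,dA .$$

After summing over $j$ and integrating over the prompt, the right side equals $d^2P$. The divergence vanishes where $\pi_0=0$. Elsewhere it equals

$$\pi_0p_A\Big[(Z\Sigma^{-1}x_N)_j+O\big((1+|x_1|^2+|\nabla\pi_0|/\pi_0)\,|x_N|\big)\Big].$$

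Since $|\nabla\pi_0|^2/\pi_0=4|\nabla\zeta|^2$, the Cauchy–Schwarz inequality and (5) yield

$$d^2P\le\mathcal E(f)^{1/2}\big(d\sqrt{nP}+C\sqrt{\log N}+C_\zeta\big).$$

Thus $\liminf N\mathcal E_N^*\ge d^2P$. Because $\pi$ is continuous and positive on $\Omega$, we can take $P$ arbitrarily close to one. □

## C Proofs related to approximation at finite width

*Proof of Lemma 4.6.* Define

$$\varphi(a,p)=b\cdot Y(a,p,0),\qquad F(a,p)=\chi(a)\,\omega(p/R)\,\sigma(\varphi(a,p)).$$

The first and second derivatives of $\varphi$ are bounded near $\mathcal K\times\mathbb R^d$, uniformly in $b$. Hence $|\varphi|=\max(\varphi,-\varphi)$ becomes locally convex after adding $C|(a,p)|^2$. The Hessian of a convex function is a measure whose mass on a fixed ball is controlled by its Lipschitz constant. Covering the support of $F$ by $O(R^d)$ small balls shows that

$$\|F\|_\infty+\operatorname{Lip}(F)+|\nabla^2F|(\mathbb R^m)\le\Lambda .$$

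Let $\phi_h$ be an even mollifier supported in the ball of radius $h$. Put $h_j=2^{-j}h_0$, and let $J$ be the first index with $h_J\le h$. Define

$$\Delta_0=F*\phi_{h_0},\qquad\Delta_j=F*(\phi_{h_j}-\phi_{h_{j-1}})\quad(1\le j\le J).$$

The difference kernels and their derivatives annihilate affine functions. Taylor's formula therefore gives, for any derivative of a fixed order $q\ge0$,

$$\|\partial^q\Delta_j\|_\infty\le\Lambda h_j^{1-q},\qquad\|\partial^q\Delta_j\|_{L^1}\le\Lambda h_j^{2-q},\qquad\|\partial^q\Delta_j\|_{L^2}\le\Lambda h_j^{3/2-q}.$$

The third bound follows from the first two. All three also hold for $j=0$, since $h_0$ is a constant. The same argument gives $\|F-F*\phi_{h_J}\|_{L^2(\mathbb R^m)}^2\le\Lambda h^3$.

We extend each piece away from the surface at its own scale:

$$G(a,p,w)=\sum_{j=0}^J\Delta_j(a,p)\,\omega(w/h_j).$$

The $j$th term has $C^1$ norm at most $\Lambda$. Its $H^q$ norm is at most

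$$\Lambda h_j^{3/2+(k-m)/2-q}=\Lambda h_j^{s-m/2-q}.$$

Apply (6) and (7) to each term and sum. Since $J\le C\log M$, we obtain $G^\sharp=Tg_b$ with $\|g_b\|\le\Lambda h^{-m/2}$ and $\operatorname{Lip}(G^\sharp)\le\Lambda$. The construction is continuous in $b$.

Now let $u_\infty=U(A,x_N)$. It has $w=0$ and $1\le\ell\le C$, and its coordinates $(a,p)=(A,x_N/\ell)$ have a bounded density. When $|x_N|\le R$,

$$(\sigma_b-G^\sharp)(u_\infty)=\ell\,(F-F*\phi_{h_J})(a,p).$$

In all cases the left side has modulus at most $\Lambda(1+|x_N|)$. By (8), its mean square is at most $\Lambda(h^3+M^{-10})\le\Lambda h^3$. Finally, $\mathbb E|u_N-u_\infty|^2\le C/N$ by (4). The Lipschitz bound transfers the estimate to $u_N$ at cost $\Lambda/N$. □

*Proof of Lemma 4.7.* We correct residuals with fresh samples, a device from multilevel Monte Carlo approximation (see Krieg, 2019). For bounded $M$ we may take $\bar\gamma=0$, so assume that $M$ is large.

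Fix one value $\Lambda_0\ge1$ of $\Lambda$ that is valid in Lemma 4.6 and bounds $\|g_*\|^2$. Put

$$J=\lceil2\log_2M\rceil,\qquad M'=\lfloor M/J\rfloor,\qquad h=(4\Lambda_0/M')^{1/m}\in[1/M,1].$$

Choose disjoint groups $I_1,\dots,I_J$ of $M'$ neurons each. For a function $H$ of $b$ with values in a Hilbert space, let

$$\mathsf R_jH=\int H\,d\tau-\frac1{M'}\sum_{i\in I_j}H(b_i).$$

If $H$ depends only on earlier groups, then the conditional mean of $\|\mathsf R_jH\|^2$ is at most $\int\|H\|^2d\tau/M'$.

Starting from $g^0=g_*$, define

$$f^j=\frac1{M'}\sum_{i\in I_j}g^{j-1}(b_i)\sigma_{b_i},\qquad g^j=\mathsf R_j\big[g^{j-1}(b)\,g_b\big],\qquad e^j=\mathsf R_j\big[g^{j-1}(b)(\sigma_b-Tg_b)\big].$$

Then $Tg^{j-1}-f^j=Tg^j+e^j$. Lemma 4.6 and induction give

$$\mathbb E\|g^j\|^2\le4^{-j}\Lambda_0,\qquad\mathbb E\|e^j\|^2\le4^{1-j}\Lambda_0^2\,(h^3+1/N)/M'.$$

Summing over $j$ gives $F_*-\sum_jf^j=Tg^J+\sum_je^j$. Here $\mathbb E\|Tg^J\|^2\le C\Lambda_0M^{-4}$. Minkowski's inequality now proves the error bound for $\sum_jf^j$.

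This sum equals $f_{\bar\gamma}$ for $\bar\gamma_i=Mg^{j-1}(b_i)/(M'|\beta_i'|)$, $i\in I_j$, with zero weights on unused neurons. The lengths $|\beta_i'|$ are independent of the directions, and $\mathbb E|\beta_i'|^{-2}=1/(D-2)\le1$. Hence $\mathbb E|\bar\gamma|^2\le C\Lambda_0M^2/M'\le\Lambda M$. □

## D Proofs related to the lower bound on the width

### D.1 Proof of Lemma 4.8

We generate the prompt backwards. The Markov property and Gaussian conditioning give

$$x_i=Bx_{i+1}+\Gamma^{1/2}\eta_i,\qquad B=\Sigma A^\top\Sigma^{-1},\qquad\Gamma=\Sigma-B\Sigma B^\top,$$

where $\eta=(\eta_1,\dots,\eta_n)$ is standard Gaussian and independent of $z=(A,x_N)$. Thus $u_N=U_\eta(z)$ for a smooth map $U_\eta$.

At $A=0$ we have $B=0$ and $\Gamma=\Sigma=I$. Therefore $\Sigma$, $B$, $\Gamma^{1/2}$ and $U_\eta$ extend holomorphically to a complex polydisc around zero, independent of $N$, on which $|B|\le1/2$. On this polydisc,

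$$x_i=B^{N-i}x+\sum_{j=i}^nB^{j-i}\Gamma^{1/2}\eta_j,$$

and the identities $\Sigma=\sum_{j\ge0}B^j\Gamma(B^j)^\top$ and $\Sigma B^\top=A\Sigma$ still hold. It follows that $U_\eta(z)-U(z)$ has mean $O(1/N)$. By Isserlis' formula its variance is also $O(1/N)$. Both bounds are uniform on a slightly smaller polydisc.

Choose $r_0$ so that $2Q$ lies strictly inside that polydisc and its $A$-projection lies in $\Omega$. Cauchy's estimates give

$$\mathbb E\|U_\eta-U\|^2_{C^r(2Q)}\le C/N .$$

So $U_\eta\in\mathcal U$ with probability at least $1/2$ when $N\ge N_0$. The density of $z$ is bounded below on $Q$. Keeping only the first output coordinate, we get

$$\mathcal E(f_\gamma)\ge c\,\mathbb E_\eta\|(f_\gamma)_1\circ U_\eta-\Phi\|^2_{L^2(Q)} .$$

Moving the infimum over $\gamma$ inside $\mathbb E_\eta$ can only decrease the right side. Averaging over $\beta$ gives the lower bound $c\,\mathbb E_\eta\mathcal D_M(U_\eta)$, which proves the lemma. □

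### D.2 Proof of Lemma 4.9

**Part I. Active neurons have a nondegenerate kink.** Suppose first that $b\in\mathbb S$ satisfies $b\cdot U(0)=\operatorname{tr}b^V=0$. We claim that $b\cdot U$ has a zero with nonzero gradient in $\frac12Q$.

The gradient at the origin is $(b^C,b^x)$. If this is nonzero, the origin is such a zero. Otherwise $b=(H,0,0)$ with $H$ symmetric, traceless and nonzero. At $A=\alpha I$ and $x=0$, with $\alpha=r_0/2$, we have $b\cdot U=\operatorname{tr}H/(1-\alpha^2)=0$. Since $\Sigma(A)=(I-A^2)^{-1}$ for symmetric $A$, the derivative in the direction $H$ is $2\alpha|H|^2/(1-\alpha^2)^2\neq0$. This proves the claim.

We deduce the following uniform statement. If $Q_0$ and $\varepsilon_1$ are small enough, then for every $\tilde U\in\mathcal U$ and every active $b$,

$$\varphi:=b\cdot\tilde U\ \text{ has a zero }z_b\in\tfrac34Q\ \text{ with }|\nabla\varphi(z_b)|\ge c. \tag{9}$$

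Otherwise there would be a sequence of counterexamples in which the radius of $Q_0$, $\varepsilon_1$ and $c$ all tend to zero. Any limit point $b$ satisfies $b\cdot U(0)=0$. The nondegenerate zero given by the claim persists under small $C^1$ perturbations, which is a contradiction.

**Part II. Finite differences detect each active neuron.** For small $h$, let $S_hF$ be the list of $r$th forward differences of $F$ with step $h$ in the $m$ coordinate directions, restricted to $\frac78Q$. As an operator on $L^2(Q)$, $S_h$ has norm at most $C$.

By (9) and the uniform $C^2$ bound, there is a coordinate $i$ with $|\partial_i\varphi|\ge c$ on a ball of fixed radius around $z_b$. Each line parallel to $e_i$ that passes within a smaller fixed distance of $z_b$ contains a zero of $\varphi$ well inside this ball.

Suppose that $z$ precedes such a zero by a distance between $h/3$ and $2h/3$. Then $|\varphi(z)|\ge ch$, and $\varphi(z)$ has the opposite sign to all of $\varphi(z+he_i),\dots,\varphi(z+rhe_i)$. The $r$th difference of $\varphi$ is $O(h^r)$. Hence the $r$th difference of $\sigma(\varphi)$ has modulus at least $2|\mu_1\varphi(z)|-Ch^r\ge ch$. These points $z$ have total measure at least $ch$, so

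$$\|S_h\tilde\sigma_b\|^2\ge c_1h^3\qquad\text{for all active }b. \tag{10}$$

**Part III. The differences are spread over many directions.** The map $U/|U|$ is an embedding into $\mathbb S$, since the coordinates $(a,p)$ recover $z$ smoothly. For small $\varepsilon_1$, the maps $\tilde U/|\tilde U|$ are embeddings with uniform $C^r$ bounds. Restriction to a submanifold of codimension $k-m$ loses $(k-m)/2$ Sobolev derivatives. By (T) and homogeneity, the operator $\tilde Tg=(Tg)\circ\tilde U$ is therefore uniformly bounded from $L^2(\tau)$ to $H^{(m+3)/2}(Q)$. Since $r\ge(m+3)/2$, Sobolev extension and Plancherel's theorem give

$$\|S_h\tilde T\|_{\rm op}\le Ch^{(m+3)/2}.$$

Let $\Pi$ be the orthogonal projection onto $S_h\mathcal V$, and let $(v_i)$ be an orthonormal basis of this space. Then

$$\int\|\Pi S_h\tilde\sigma_b\|^2d\tau(b)=\sum_i\|(S_h\tilde T)^*v_i\|^2\le Cjh^{m+3}.$$

Suppose that $b$ is active and $\operatorname{dist}(\tilde\sigma_b,\mathcal V)\le c_2h^{3/2}$, with $c_2$ small. Then $\|(I-\Pi)S_h\tilde\sigma_b\|^2\le c_1h^3/2$, and (10) forces $\|\Pi S_h\tilde\sigma_b\|^2\ge c_1h^3/2$. By Markov's inequality, this has probability at most $Cjh^m$.

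Setting $\delta=c_2h^{3/2}$ proves the lemma for small $\delta$. Enlarging $C$ covers the remaining values. □

### D.3 Proof of Lemma 4.10

Consider $j\ge2$ neurons. Write the projection of $\Phi$ onto their span as $\sum_i\gamma_i\tilde\sigma_{b_i}$, with the coefficient vector of minimal norm. Let $\delta_i$ be the distance from $\tilde\sigma_{b_i}$ to the span of the other neurons. Such distances are a standard tool for random matrices (Rudelson and Vershynin, 2008).

Deleting neuron $i$ changes the projection by $\gamma_i$ times the component of $\tilde\sigma_{b_i}$ orthogonal to the others. It therefore increases the squared error by exactly $\gamma_i^2\delta_i^2$. Hence

$$|\gamma_i|\delta_i\le\|\Phi\|,\qquad\mathbb E[\gamma_i^2\delta_i^2]=\mathcal D_{j-1}-\mathcal D_j. \tag{11}$$

**Part I. The case $d\ge2$.** Here $m\ge6$. Conditioning on the other neurons and applying Lemma 4.9 gives

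$$\mathbb E\big[\delta_i^{-2}\mathbf 1\{b_i\text{ active}\}\big]\le\int_0^\infty\min(1,Cjy^{-m/3})\,dy\le Cj^{3/m}. \tag{12}$$

The coordinates of $U$ are linearly independent on $Q_0$. Indeed, a relation $b\cdot U\equiv0$ would extend to $Q$ by analyticity, contradicting the claim in Appendix D.2. Also, $\Phi$ is not in their span, because $\partial_{A_{11}}\partial_{x_1}$ annihilates them and maps $\Phi$ to $1$.

The Gram matrix of $\Phi$ and the coordinates of $\tilde U$ in $L^2(Q_0)$ is thus uniformly nonsingular for small $\varepsilon_1$. So there is a function $\psi$, supported in $Q_0$ and orthogonal to the coordinates of $\tilde U$, with $\langle\psi,\Phi\rangle=1$ and $\|\psi\|\le C$.

An inactive neuron is a linear function of $\tilde U$ on $Q_0$, so it is orthogonal to $\psi$. Therefore

$$1\le C\Big\|\Phi-\sum_i\gamma_i\tilde\sigma_{b_i}\Big\|+C\sum_{i\text{ active}}|\gamma_i| .$$

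Take expectations and apply the Cauchy–Schwarz inequality with (11) and (12):

$$1\le C\mathcal D_j^{1/2}+Cj^{1+3/(2m)}(\mathcal D_{j-1}-\mathcal D_j)^{1/2}.$$

If $C\mathcal D_M^{1/2}>1/2$, we are done. Otherwise, monotonicity gives $\mathcal D_{j-1}-\mathcal D_j\ge cj^{-2-3/m}$ for all $j>M$. Summing over these $j$ gives $\mathcal D_M\ge cM^{-1-3/m}$.

**Part II. The case $d=1$.** Now $m=2$ and the integral in (12) diverges. We instead construct a test function that is almost orthogonal to every neuron. Fix $0<\varepsilon\le1/4$. Constants may now depend on $\varepsilon$. By monotonicity it suffices to treat large $M$.

*Reduction to lines.* Use the coordinates $y=(\tilde U^C,\tilde U^x)/\tilde U^V$. For $\tilde U=U$, they are $y=(A,(1-A^2)x)$, and $\Phi/U^V=y_1y_2$. For small $\varepsilon_1$, the map $z\mapsto y$ is thus a diffeomorphism with uniform bounds, and the image of $Q_0$ contains a fixed closed disc $\mathcal B$. On $\mathcal B$, the function $\Psi=\Phi/\tilde U^V$ has bounded $C^4$ norm and satisfies $\partial_1\partial_2\Psi\ge1/2$.

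Take $j=M$ in (11). By homogeneity, it suffices to bound $\|\Psi-g\|_{L^2(\mathcal B)}$ from below, where

$$g(y)=\sum_i\gamma_i\,\sigma\big(b_i\cdot(1,y)\big).$$

Each neuron bends along a line. If that line misses $\mathcal B$, the neuron is affine on $\mathcal B$. From now on we consider only lines that meet $\mathcal B$; their neurons are active. Write them as $L_i=\{l_i=0\}$, where $l_i$ is affine and $|\nabla l_i|=1$. We use the metric

$$\mathsf d(L_i,L_j)=\min_\pm\sup_{\mathcal B}|l_i\pm l_j| .$$

A random line meets $\mathcal B$ and lies within distance $\rho$ of a given line with probability at most $C\rho^2$. This is because its parameter must lie in one of two spherical caps of radius $C\rho$.

Put $\rho_+=M^{-1/2-\varepsilon}$ and $J=\lceil1/\varepsilon\rceil$. With probability at least $1/2$, the following both hold:

- (a) Each line has at most $J$ lines, counting itself, within distance $\rho_+$.
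- (b) Every active neuron has $|\gamma_i|\le CM^2$.

Indeed, (a) fails with probability at most $M(CM^{-2\varepsilon})^J=o(1)$. By Lemma 4.9, some active neuron has $\delta_i\le M^{-2}$ with probability at most $CM^2M^{-8/3}=o(1)$. Outside this event, (11) gives (b). We now assume (a) and (b).

*Clusters.* Put $K=M^{\varepsilon/J}$, and take $M$ large enough that $K\ge8$. For each line $L_i$, count the lines within each of the $J+1$ radii $\rho_+K^{-j}$, $0\le j\le J$. By (a), two consecutive counts agree. So there is

$$\rho_i\in[M^{-1/2-2\varepsilon},\rho_+]$$

such that no line has distance from $L_i$ in $(\rho_i,K\rho_i]$.

Let $\mathcal C_i$ be the set of lines within $\rho_i$ of $L_i$. If $\mathcal C_i$ meets $\mathcal C_j$ and $\rho_j\le\rho_i$, then all of $\mathcal C_j$ is within $3\rho_i$ of $L_i$, so $\mathcal C_j\subset\mathcal C_i$. The maximal clusters therefore partition the lines. Choose one center for each maximal cluster, and let $I$ be the set of their indices.

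*The test function.* Choose an integer $q\ge10J/\varepsilon$, so that $K^{-q}\le M^{-10}$. Let $\kappa\in C_c^\infty(-2,2)$ equal one on $[-1,1]$ and have vanishing moments of orders $0,\dots,q-1$. Such a function is obtained by correcting a cutoff on $(1,2)$. Let $\chi_0\ge0$ be smooth and supported inside $\mathcal B$, with integral one. Define

$$\chi_1=\chi_0\Big(1-\sum_{i\in I}\kappa(l_i/\rho_i)\Big),\qquad\psi=\partial_1\partial_2\chi_1 .$$

We need one estimate. If $\mathsf d(L,L_i)\ge K\rho_i/2$ and $\zeta$ is smooth and supported in $\mathcal B$, then

$$\Big|\int_L\zeta\,\kappa^{(j)}(l_i/\rho_i)\Big|\le C\|\zeta\|_{C^q}M^{-10},\qquad j=0,1,2. \tag{13}$$

To see this, note that the integral vanishes unless $|l_i|\le2\rho_i$ at some point of $L\cap\mathcal B$. In that case $\mathsf d(L,L_i)\le2\rho_i+C\sin\angle(L,L_i)$, so the sine is at least $cK\rho_i$. Thus $l_i/\rho_i$ has slope at least $cK$ in modulus along $L$. Expand $\zeta$ by Taylor's formula at the intersection of the two lines. The vanishing moments leave only a remainder $O(K^{-q})$, which proves (13).

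*Pairing with the network.* Let $L_j\in\mathcal C_i$ with $i\in I$. Then $\kappa(l_i/\rho_i)=1$ on $L_j\cap\mathcal B$, and (13) applies to every other center. Hence $|\int_{L_j}\chi_1|\le CM^{-9}$. The distribution $\partial_1\partial_2\,\sigma(b_j\cdot(1,y))$ is a bounded multiple of arc length on $L_j$. By (b),

$$|\langle\psi,g\rangle|\le CM\cdot M^2\cdot M^{-9}=o(1).$$

*Pairing with the target.* The first two vanishing moments of $\kappa$ give

$$\langle\psi,\Psi\rangle=\int\chi_1\,\partial_1\partial_2\Psi\ge\tfrac12-CM\rho_+^3=\tfrac12-o(1).$$

*Norm of the test function.* Put $\psi_i=\partial_1\partial_2[\chi_0\kappa(l_i/\rho_i)]$. This function is $O(\rho_i^{-2})$ and is supported in a strip of width $4\rho_i$, so $\|\psi_i\|^2\le C\rho_i^{-3}$.

For distinct $i,j\in I$ with $\rho_j\le\rho_i$, integrate $\psi_i\psi_j$ first along the lines parallel to $L_j$ in the strip $|l_j|\le2\rho_j$. On each such line, $l_j$ is constant and the distance to $L_i$ is at least $K\rho_i/2$. Since $\rho_i,\rho_j\ge1/M$, estimate (13) gives $|\langle\psi_i,\psi_j\rangle|\le CM^4M^{-10}$. Consequently,

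$$\|\psi\|^2\le C+C\sum_{i\in I}\rho_i^{-3}\le CM^{5/2+6\varepsilon}.$$

For large $M$ we have $\langle\psi,\Psi-g\rangle\ge1/4$. Thus $\|\Psi-g\|^2_{L^2(\mathcal B)}\ge cM^{-5/2-6\varepsilon}$ with probability at least $1/2$. Taking expectations and renaming $\varepsilon$ completes the proof. □

## E Proof of exact Bayes optimality

*Proof of Proposition 4.4.* **Part I. The head.** Take $W_K^\top W_Q=(e_2+e_4)e_1^\top$. The last column of $E_N$ is $(1,0,x_N,1)^\top$, so

$$E_NE_N^\top W_K^\top W_QE_N^{\rm last}=\Big(nC_N+1,\ \sum_{i=2}^Nx_i^2,\ x_N,\ 1\Big)^\top .$$

Let $W_O^\top W_V$ map $y$ to $(y_2/n,\,(y_1-y_4)/n,\,y_3,\,y_4/N)$. The output of the head is

$$u'=(V_N',\,C_N,\,x_N,\,1/N),\qquad V_N'=V_N+(x_N^2-x_1^2)/n .$$

It differs from (2) by $O(1/N)$ in $L^2$. On $\mathcal G$, the MLP with weights $\bar\gamma$ has Lipschitz constant at most $C|\bar\gamma|/\sqrt M$. By Lemma 4.7, changing the head therefore costs at most $\Lambda/N$ in root mean square. Inequality (3) also holds for the new head, after decreasing $c_0$ if necessary. This proves the first assertion.

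**Part II. Sufficiency.** As a function of the scalar coefficient $\alpha$, the stationary likelihood is proportional to

$$\sqrt{1-\alpha^2}\,\exp\Big(\alpha nC_N-\frac{\alpha^2}2\,(nV_N'-x_N^2)\Big).$$

The posterior is therefore determined by $u'$. Hence $f_{\rm B}$ is a square-integrable function of $u'$.

**Part III. Density.** We use the classical argument of Hornik (1991). Let $P'$ be the law of $u'$. Almost surely, the sequence $\beta_1,\beta_2,\dots$ is dense in $\mathbb R^4$. Suppose that $e\in L^2(P')$ is orthogonal to all the corresponding neurons. By continuity it is orthogonal to $\sigma(\beta\cdot u')$ for every $\beta$.

Since $\sigma(t)+\sigma(-t)=2\mu_1|t|$ and the last coordinate of $u'$ is a nonzero constant,

$$\int|\theta\cdot u'_{1:3}-t|\,e\,dP'=0\qquad\text{for all }\theta\in\mathbb R^3,\ t\in\mathbb R .$$

Differentiating twice in $t$, in the sense of distributions, shows that every one-dimensional projection of the signed measure $e\,dP'$ is zero. Its Fourier transform vanishes, so $e=0$.

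The neurons thus span a dense subspace, and $\inf_\gamma\mathcal E(f_\gamma)\to\mathcal E_N^*$ almost surely as $M\to\infty$. On $\mathcal G$, (3) shows that $\mathcal E(f_{\gamma^t})$ tends to this infimum as $t\to\infty$ and never exceeds $\mathcal E(0)$. Bounded convergence and $\mathbb P(\mathcal G)\to1$ finish the proof. □
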